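\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\N}{\mathsf N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{State Evolution for Arbitrary Test Functions in\\ High-Dimensional Regression with Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

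\begin{document}
\maketitle

\begin{abstract}
Approximate message passing (AMP) for generalized linear models with change points obeys a state evolution: pseudo-Lipschitz functions of the iterates behave as if their rows were independent Gaussian vectors. We remove the restriction on the test function by comparing the two laws directly. For non-degenerate denoisers with delocalized outputs, the law of the iterates is contiguous to the state evolution law once an arbitrarily small fraction of the rows is discarded, and any $o(n)$ rows converge in total variation. The denoisers may be non-separable and pseudo-Lipschitz, or row-wise and merely measurable. For smooth row-wise denoisers, we give a necessary and sufficient condition under which no sample needs to be discarded. It holds for finitely supported signal priors and fails for Gaussian priors, where the two laws are asymptotically singular. For row-wise denoisers, we also determine the limiting likelihood ratio and total variation distance when a positive fraction of the rows is discarded.
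\end{abstract}

\section{Introduction}

When data are recorded in sequence, the relation between a response and its covariates may switch at a few unknown times. An estimate of such a time is an integer, and it is often decided by a small number of nearby observations. An asymptotic theory for change point regression should therefore apply to statistics that are discontinuous or depend on few samples.

We study the generalized linear model
\begin{equation}\label{eq:model}
y_i=q(X_i^\top\beta^{(i)},\varepsilon_i),\qquad i=1,\dots,n,
\end{equation}
where $\beta^{(i)}\in\R^p$ is piecewise constant in $i$, with change points $\eta_1,\dots,\eta_{L^*-1}$. Linear, logistic and rectified linear regression are special cases. \citet{ALGV} introduced an approximate message passing (AMP) algorithm for \eqref{eq:model} in the regime $n/p\to\delta$. Their main result (their Theorem 1) compares the iterates with a Gaussian array with independent rows, specified by \emph{state evolution}. It shows that every uniformly pseudo-Lipschitz function of the iterates is within $o_P(1)$ of its Gaussian expectation.

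\paragraph{Challenges Beyond Pseudo-Lipschitz Functions}
Such a function changes by $o(1)$ when its argument moves by $o(\sqrt n)$, so it cannot see a window of $o(n)$ samples. It is also continuous, so a pseudo-Lipschitz map into the finite set of change point configurations is constant. A similar difficulty affects the denoisers: their composition with $q$ is assumed to be pseudo-Lipschitz, whereas $q$ is discontinuous in logistic regression. These restrictions cannot be removed just by coupling the iterates more closely to the Gaussian array. We will see an example in which the two are at Euclidean distance $O_P(1)$, yet their laws are asymptotically singular.

\paragraph{Main Contributions}
Let $\PP_S$ be the joint law, over all iterations up to a fixed time, of the rows of the iterates in a set $S$. Let $\QQ_S$ be its state evolution counterpart. Under a non-degeneracy assumption, we prove the following.
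\begin{enumerate}
\item If the rows outside $S$ carry a positive share of the denoiser outputs, then $\PP_S$ is contiguous to $\QQ_S$. Every limit in probability predicted by state evolution is then correct, together with its rate, for \emph{every measurable} test function. If $S$ has $o(n)$ rows and a vanishing share, then $\TV(\PP_S,\QQ_S)\to0$ (Theorem~\ref{thm:main}). This covers the non-separable denoisers of \citet{ALGV}, as well as row-wise denoisers and links that are only measurable.
\item For smooth row-wise denoisers, contiguity extends to all $n$ samples, or to all $p$ features, if and only if an explicit matrix of fixed size stays nonsingular (Theorem~\ref{thm:all}). Both cases occur for posterior-mean denoisers (Proposition~\ref{prop:priors}).
\item For row-wise denoisers and sets $S$ as in item 1, contiguity is mutual. The likelihood ratio converges to a ratio of two explicit finite-dimensional Gaussian densities, which gives the exact limit of $\TV(\PP_S,\QQ_S)$ (Theorem~\ref{thm:LR}). The threshold $o(n)$ cannot be improved in general.
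\end{enumerate}

\paragraph{Approximate Message Passing}
Rigorous state evolution originates in the conditioning technique of \citet{Bolt} and \citet{BM}, which we also use. It was extended to non-separable denoisers by \citet{BMN} and \citet{GB}, and made quantitative by \citet{RV} and \citet{LW}. The closest results to ours are two couplings. \citet{Reeves} couples Lipschitz non-separable AMP to state evolution with Euclidean error $O_P(1)$. \citet{LWF} obtain a polylogarithmic error for a larger class of stable denoisers, and also prove universality. Both assume non-degeneracy as we do.

At the level of single rows, \citet{BM} show that finitely many typical coordinates decouple, and \citet{BHX} and \citet{Han} give entrywise approximations for smooth test functions. Laws of large numbers with discontinuous separable nonlinearities are due to \citet{Yang} and \citet{RTA}. For model \eqref{eq:model}, \citet{AV} analyze weighted convex estimators under correlated designs, again through pseudo-Lipschitz test functions. To our knowledge, contiguity, total variation convergence of growing blocks, and the limiting likelihood ratio have not been established for AMP, even without change points.

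Several of our ideas have precedents elsewhere. The threshold $o(n)$ is familiar for the coordinates of a random point on a sphere \citep{DF}. \citet{BZ} derive such thresholds for mean-field models from relative entropy bounds. Changes of measure are used by \citet{Sz} for fluctuations of interacting diffusions and by \citet{BG} for spin glass dynamics. In those dynamics, thermal noise makes the laws absolutely continuous. AMP has no such noise, and its iterates satisfy exact algebraic constraints.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $M^+$ for the pseudo-inverse. The $i$th row of a matrix $M$, viewed as a column vector, is $M_i$, and $M_S$ consists of the rows in $S$. Positive constants $c,C$ do not depend on $n$; other objects may. A sequence of laws $\PP$ is \emph{contiguous} to $\QQ$, written $\PP\lhd\QQ$, if $\QQ(A_n)\to0$ implies $\PP(A_n)\to0$. In that case, a statistic that is $o_P(1)$ or $O_P(1)$ under $\QQ$ has the same property under $\PP$.

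\paragraph{Model Assumptions}
The design $X\in\R^{n\times p}$ has independent $\N(0,1/n)$ entries, and $n/p\to\delta\in(0,\infty)$. The link $q$ is Borel. The columns of $B\in\R^{p\times L^*}$ are the signals of the successive segments, and $\Psi_i$ is the segment containing sample $i$. We abbreviate \eqref{eq:model} as $y=q(XB,\Psi,\varepsilon)$. The quantities $B,\Psi,\varepsilon$ and the initializer are deterministic; if they are random and independent of $X$, we condition on them. The number $L^*$, the number $L$ of columns of the iterates, and the horizon $t$ are fixed.

\paragraph{Pseudo-Lipschitz Functions}
A sequence of maps $\phi$ from matrices with $N$ rows to matrices with $N'$ rows is \emph{uniformly pseudo-Lipschitz} if, for fixed $C$ and $r$,
\[
\frac{\|\phi(v)-\phi(v')\|}{\sqrt{N'}}\le C\Big(1+\frac{\|v\|+\|v'\|}{\sqrt N}\Big)^r\,\frac{\|v-v'\|}{\sqrt N}.
\]

\section{AMP Algorithm and Main Results}

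\paragraph{AMP Algorithm}
From $\hat B^0\in\R^{p\times L}$ and $\hat R^{-1}=0$, the algorithm of \citet{ALGV} computes, for $s=0,\dots,t$,
\begin{equation}\label{eq:amp}
\begin{aligned}
\Theta^s&=X\hat B^s-\hat R^{s-1}(F^s)^\top, &\hat R^s&=g^s(\Theta^s,y),\\
B^{s+1}&=X^\top\hat R^s-\hat B^s(C^s)^\top, &\hat B^{s+1}&=f^{s+1}(B^{s+1}).
\end{aligned}
\end{equation}
Here $F^s=F^s(B^s)$ and $C^s=C^s(\Theta^s,y)$ are $L\times L$ matrices. The standard choice is
\begin{equation}\label{eq:ons}
F^s=\frac1n\sum_{j=1}^p\frac{\partial f^s_j}{\partial B^s_j},\qquad C^s=\frac1n\sum_{i=1}^n\frac{\partial g^s_i}{\partial\Theta^s_i}.
\end{equation}

\paragraph{State Evolution}
Let $V=[Z,V^0_\Theta,\dots,V^t_\Theta]$ and $W=[W^1,\dots,W^{t+1}]$ be independent, with $n$ i.i.d.\ $\N(0,\Sigma)$ rows and $p$ i.i.d.\ $\N(0,\Omega)$ rows respectively. Put $V_B^s=B\nu^s+W^s$, $\bar y=q(Z,\Psi,\varepsilon)$, and
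\[
\bar U=[B,\hat B^0,f^1(V_B^1),\dots,f^t(V_B^t)],\qquad \bar R=[g^0(V^0_\Theta,\bar y),\dots,g^t(V^t_\Theta,\bar y)].
\]
The parameters are determined recursively by $\Sigma=\frac1n\E[\bar U^\top\bar U]$, $\Omega=\frac1n\E[\bar R^\top\bar R]$, and
\begin{equation}\label{eq:SE}
\begin{aligned}
\tfrac1n\E\big[[Z,V_\Theta^s]^\top g^s(V_\Theta^s,\bar y)\big]&=\Cov\big([Z,V_\Theta^s]_1\big)\begin{bmatrix}\nu^{s+1}\\(\bar C^s)^\top\end{bmatrix},\\
\tfrac1n\E\big[(W^s)^\top f^s(V_B^s)\big]&=\Cov(W^s_1)\,(\bar F^s)^\top.
\end{aligned}
\end{equation}
This is the recursion of \citet{ALGV}, with expected derivatives written as regression coefficients and with the initial overlap $B^\top\hat B^0/n$ retained. We do not take limits of the parameters, because a general test function can detect errors larger than $n^{-1/2}$ in them.

\subsection{State Evolution Characterization of AMP Iterates}

We use the following assumptions.
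\begin{itemize}
\item[\textbf{(A1)}] The eigenvalues of $\Sigma$ and $\Omega$ lie in $[c,C]$.
\item[\textbf{(A2)}] One of the following holds.
\begin{itemize}
\item[\textbf{(a)}] The maps $f^s$, $F^s$, and the compositions of $g^s$, $C^s$ with $(\theta,z)\mapsto(\theta,q(z,\Psi,\varepsilon))$, are uniformly pseudo-Lipschitz.
\item[\textbf{(b)}] The denoisers act row-wise, through Borel functions $f_j^s(B_j^s)$ and $g_i^s(\Theta_i^s,y_i)$ that may vary with the row. Likewise, $F^s=\frac1n\sum_jF^s_j(B^s_j)$ and $C^s=\frac1n\sum_iC^s_i(\Theta^s_i,y_i)$. For some fixed $\kappa>0$, under state evolution,
\[
\sum_j\E\big[\|\bar U_j\|^{4+\kappa}+\|F_j^s\|^{2+\kappa}\big]+\sum_i\E\big[\|\bar R_i\|^{4+\kappa}+\|C_i^s\|^{2+\kappa}\big]\le Cn.
\]
\end{itemize}
\item[\textbf{(A3)}] $\E F^s(V_B^s)=\bar F^s$ and $\E C^s(V_\Theta^s,\bar y)=\bar C^s$.
\end{itemize}
The regularity assumption of \citet{ALGV} implies (A2a). The optimal denoisers that they derive are row-wise, as in (A2b), which allows the logistic link. By Stein's lemma, the choice \eqref{eq:ons} satisfies (A3) when the denoisers are locally Lipschitz in the iterate with integrable derivatives, whatever $q$ is. For discontinuous denoisers one may take $F^s=\bar F^s$ and $C^s=\bar C^s$. The lower bound in (A1) is not assumed by \citet{ALGV}. Section~\ref{sec:examples} shows that contiguity can fail without it.

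\paragraph{Standardized Form}
Set $U=[B,\hat B^0,\dots,\hat B^t]$, $R=[\hat R^0,\dots,\hat R^t]$, and
\[
H_\Theta=[XB,\Theta^0,\dots,\Theta^t],\qquad H_B=[B^1-B\nu^1,\dots,B^{t+1}-B\nu^{t+1}].
\]
Then \eqref{eq:amp} reads $XU=H_\Theta+R\mathsf F$ and $X^\top R=H_B+U\mathsf C$. The nonzero blocks of $\mathsf F$ are the $(F^s)^\top$, and those of $\mathsf C$ are the $\nu^{s+1}$ and $(C^s)^\top$.

Factor $\Sigma=\Gamma_\Theta^\top\Gamma_\Theta$ and $\Omega=\Gamma_B^\top\Gamma_B$ with $\Gamma_\Theta,\Gamma_B$ upper triangular. List the columns of $H_\Theta\Gamma_\Theta^{-1}$ and $H_B\Gamma_B^{-1}$ as $x^1,\dots,x^m$, in the order $XB,\Theta^0,B^1,\Theta^1,\dots,B^{t+1}$. Let $u^k$ be the corresponding column of $U\Gamma_\Theta^{-1}$ or $R\Gamma_B^{-1}$.

Let $\cI$ be the disjoint union of the $n$ samples and the $p$ features, which we call the two \emph{sides}, and extend all vectors by zero to $\cI$. Thus $x^k$ lives on one side $\cI(k)$, and $u^k$ lives on the other. Write $j\prec k$ if $j<k$ and $\cI(j)\ne\cI(k)$. Then
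\begin{equation}\label{eq:std}
x^k=Au^k-\sum_{j\prec k}\hat b_{jk}u^j,\qquad A=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},
\end{equation}
where $\hat b\in\R^{m\times m}$ collects the entries of $\Gamma_B\mathsf F\Gamma_\Theta^{-1}$ and $\Gamma_\Theta\mathsf C\Gamma_B^{-1}$. By triangularity, $\hat b_{jk}=0$ unless $j\prec k$, and both $u^k$ and $\hat b_{jk}$ are functions of $x^1,\dots,x^{k-1}$.

The same transformation turns $(V,W)$ into independent vectors $z^1,\dots,z^m$, with $z^k$ standard Gaussian on $\cI(k)$. We have
\begin{equation}\label{eq:means}
\tfrac1n\E[u^j(z)^\top u^k(z)]=\delta_{jk},\qquad b_{jk}:=\tfrac1n\E[(z^j)^\top u^k(z)]=\E\hat b_{jk}(z).
\end{equation}
The last equality follows from \eqref{eq:SE} and (A3), since a function of some of the Gaussian columns has zero regression coefficients on the others. By Cauchy--Schwarz and (A1), $b$ and the $\nu^s$ are bounded.

For deterministic $S\subseteq\cI$, let $\PP_S$ be the joint law of the rows in $S$ of $[XB,\Theta^0,\dots,\Theta^t]$ and $[B^1,\dots,B^{t+1}]$. Let $\QQ_S$ be the law of the same rows of $V$ and $[V_B^1,\dots,V_B^{t+1}]$. Standardization is invertible row by row, so we identify $\PP_S$ and $\QQ_S$ with the laws of $x_S$ and $z_S$. The \emph{share} of $S$ is
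\[
\varrho(S)=\|\bar G(S)\|_\op\in[0,1],\qquad \bar G(S)=\frac1n\sum_{i\in S}\E[u_i(z)u_i(z)^\top].
\]

\begin{theorem}\label{thm:main}
Assume the model of Section~\ref{sec:prelim} and (A1)--(A3).
\begin{itemize}
\item[(a)] If $\limsup\varrho(S)<1$, then $\PP_S\lhd\QQ_S$. Hence, for arbitrary Borel functions $\phi_n$ and constants $c_n$,
\[
\phi_n(z_S)-c_n=o_P(1)\quad\Longrightarrow\quad\phi_n(x_S)-c_n=o_P(1),
\]
and the same holds with $O_P(r_n)$ in place of $o_P(1)$, for any $r_n>0$.
\item[(b)] If $|S|=o(n)$ and $\varrho(S)\to0$, then $\TV(\PP_S,\QQ_S)\to0$.
\item[(c)] There is a coupling with $\|x-z\|=O_P(1)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Given the past, $x^k$ is a degenerate Gaussian vector, but its restriction to $S$ has tight relative entropy with respect to $z^k_S$. Under (A2b) there is no continuity with which to propagate errors. Instead, we split the rows into two halves. Contiguity of each half up to time $k$ controls the coefficients at time $k+1$, which in turn gives contiguity up to time $k+1$.

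\paragraph{The Conditions on $S$}
Suppose that the denoiser outputs are delocalized, in the sense that $\max_i\E\|u_i(z)\|^2=o(n)$. This is automatic under (A2b). By Chebyshev's inequality, discarding each row independently with probability $\tau>0$ leaves a set with $\varrho(S)=1-\tau+o_P(1)$. So (a) applies to a fraction of the rows arbitrarily close to one. Under (A2b) we also have $\varrho(S)\le C\sqrt{|S|/n}$, so (b) applies to every deterministic set of $o(n)$ rows.

\paragraph{Special Cases}
Part (c) and the Gaussian Poincar\'e inequality give $\phi(x)-\E\phi(z)=O_P(n^{-1/2})$ for real uniformly pseudo-Lipschitz $\phi$. Under (A1), this recovers the conclusion of Theorem 1 of \citet{ALGV}. For Lipschitz denoisers and deterministic coefficients, (c) is due to \citet{Reeves}.

\subsection{Keeping All Samples or All Features}

The symmetry of $A$ imposes the exact constraints $(u^j)^\top Au^k=(u^k)^\top Au^j$ on the iterates. Whether these can be detected from one side depends on whether the other side fluctuates enough to conceal them.

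Assume (A2b) in this subsection and the next. An \emph{array} $\varphi=(\varphi_i)_{i\in\cI}$ is a family of real Borel functions, one for each row. It is \emph{admissible} if $\sum_i\E|\varphi_i(z_i)|^{2+\kappa}\le Cn$ for some fixed $\kappa>0$. Define
\[
\xi(\varphi)=\frac1{\sqrt n}\sum_{i\in\cI}\big(\varphi_i(x_i)-\E\varphi_i(z_i)\big),\qquad
\ip\varphi{\varphi'}=\frac1n\sum_{i\in\cI}\Cov\big(\varphi_i(z_i),\varphi_i'(z_i)\big),
\]
and $\|\varphi\|^2=\ip\varphi\varphi$. We view $z^k$ (the $k$th coordinate of a row) and $u^k$ as arrays, and multiply arrays row by row. We can write $\hat b_{jk}=\frac1n\sum_i\omega_i^{jk}(x_i)$ for an admissible array $\omega^{jk}$, which is supported on $\cI(j)$, depends only on coordinates before $k$, and is zero unless $j\prec k$. For $j,k$ on opposite sides, put
\begin{equation}\label{eq:de}
d^{jk}=z^ju^k-\omega^{jk}-\sum_lb_{lk}u^ju^l,\qquad e^{jk}=d^{kj}-d^{jk}.
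\end{equation}

Let $\cI_1$ be one side, $\cI_2$ the other, and $m_1$ the last index with $\cI(m_1)=\cI_1$. Let $\Upsilon$ be the Gram matrix, with respect to $\ip\cdot\cdot$, of the arrays
\[
e^{jk}\one_{\cI_2},\qquad j\prec k\le m_1.
\]
The \emph{row functions} of a feature $j$ are $f_j^s$ and $F_j^s$. Those of a sample $i$ are the compositions of $g_i^s$ and $C_i^s$ with $(\theta,z)\mapsto(\theta,q(z_{\Psi_i},\varepsilon_i))$. Call a side \emph{smooth} if its row functions are $C^2$ and the following holds. For every $\tau>0$, all but $\tau n$ of its rows have row functions whose derivatives of order $0,1,2$ are bounded on each ball by a constant depending only on $\tau$ and the ball.

\begin{theorem}\label{thm:all}
Assume (A1), (A2b), (A3) and $t\ge1$.
\begin{itemize}
\item[(a)] Suppose that $\cI_2$ is smooth and that $f^s$, $F^s$, $g^s(\cdot,y)$, $C^s(\cdot,y)$ are continuous. If $\liminf\lambda_{\min}(\Upsilon)>0$, then $\PP_{\cI_1}\lhd\QQ_{\cI_1}$.
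\item[(b)] Along any subsequence on which $\lambda_{\min}(\Upsilon)\to0$, we have $\TV(\PP_S,\QQ_S)\to1$ for every $S\subseteq\cI_1$ with $|\cI_1\setminus S|=o(n)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:all}. The two choices of $\cI_1$ correspond to the two assertions of Theorem 1 of \citet{ALGV}. For smooth denoisers, Theorem~\ref{thm:all} decides exactly when the implication in Theorem~\ref{thm:main}(a) holds for all test functions of $(XB,\Theta^0,\dots,\Theta^t)$, or of $(B^1,\dots,B^{t+1})$.

\subsection{The Limiting Likelihood Ratio}

Define two linear operators on admissible arrays:
\[
\Pi\varphi=\sum_{j\prec k}\ip\varphi{u^jz^k}\,u^jz^k,\qquad
\cN\varphi=\frac12\sum_{j,k}\ip\varphi{z^jz^k}\,u^ju^k+\sum_{j\prec k}\ip\varphi{u^jz^k}\,d^{jk}.
\]
By \eqref{eq:means}, the arrays $u^jz^k$ with $j\prec k$ are orthonormal, so $\Pi$ is an orthogonal projection. If $\varphi$ depends only on the first $k$ coordinates, then $\cN\varphi$ depends only on the first $k-1$. Hence $\cN^{m+1}=0$, and we can set
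\[
\cT=(I-\Pi)(I-\cN)^{-1}=(I-\Pi)(I+\cN+\dots+\cN^m).
\]
Let $\cO$ be the finite family of arrays $z^jz^k,\ z^ju^k,\ u^ju^k,\ \omega^{jk}$ with $j,k\le m$. For $S\subseteq\cI$, put $\zeta=(\xi(\varphi\one_S))_{\varphi\in\cO}$. Let $\Xi_0$ and $\Xi_1$ be the Gram matrices of $(\varphi\one_S)_{\varphi\in\cO}$ and $(\cT(\varphi\one_S))_{\varphi\in\cO}$. They are bounded, so they converge along subsequences.

\begin{theorem}\label{thm:LR}
Assume (A1), (A2b) and (A3).
\begin{itemize}
\item[(a)] For every admissible array $\varphi$, the AMP iterates satisfy $\E e^{\ii\xi(\varphi)}-e^{-\|\cT\varphi\|^2/2}\to0$.
\item[(b)] Suppose that $\limsup\varrho(S)<1$ and that $\Xi_0,\Xi_1$ converge. Let $\N_0,\N_1$ be the centered Gaussian laws with the limiting covariances. Then $\N_0$ and $\N_1$ are equivalent, and under $\QQ_S$,
\[
\Big(\zeta,\frac{d\PP_S}{d\QQ_S}\Big)\ \Rightarrow\ \Big(\zeta_\infty,\frac{d\N_1}{d\N_0}(\zeta_\infty)\Big),\qquad\zeta_\infty\sim\N_0,
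\]
where $d\PP_S/d\QQ_S$ is the density of the absolutely continuous part. Moreover, $\PP_S$ and $\QQ_S$ are mutually contiguous, and $\TV(\PP_S,\QQ_S)\to\TV(\N_1,\N_0)<1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:LR}. Thus, on $S$, the only asymptotic error of state evolution lies in the covariance of the finitely many statistics $\zeta$.

\subsection{Change Point Estimation and Inference}

The following consequences need no regularity of the estimator or the posterior, in contrast to the corresponding propositions of \citet{ALGV}. Write $d_H$ for the Hausdorff distance.

\begin{proposition}\label{prop:cp}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] Let $\hat\eta$ be any Borel estimator computed from $(\Theta^t_i,y_i)_{i\in S}$, where $S$ is a set of samples covered by Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:all}(a). If $d_H(\hat\eta,\eta)=O_P(r_n)$ when $(\Theta^t,y)$ is replaced by $(V_\Theta^t,\bar y)$, then the same rate holds for AMP. Consistency for the number of change points transfers in the same way.
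\item[(b)] Assume (A2b), and let $w_n=o(n)$. Consider a posterior over configurations $\psi$ proportional to $\pi(\psi)\prod_ih_i(\Theta_i^t,y_i,\psi_i)$, with $h_i>0$ Borel and $\pi(\Psi)>0$. Condition it on having $L^*-1$ change points, the $\ell$th within $w_n$ of $\eta_\ell$. The laws of this random probability vector under AMP and under state evolution are at total variation distance $o(1)$.
\end{itemize}
\end{proposition}

Part (a) is immediate from contiguity. In (b), the factors outside the windows around the $\eta_\ell$ cancel, so Theorem~\ref{thm:main}(b) applies. The approximate posterior of \citet{ALGV} has this product form.

\section{Examples}\label{sec:examples}

\subsection{Gaussian and Finitely Supported Priors}

The optimal $f^s$ of \citet{ALGV} applies a Gaussian-channel posterior mean to each row. For a centered Gaussian prior it is linear. For a prior on a fixed finite set $\mathcal A\subset\R^L$, it has the form
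\begin{equation}\label{eq:pm}
f_j^s(v)=\frac{\sum_{a\in\mathcal A}a\,\pi_{s,a}\exp(a^\top\Lambda_sv)}{\sum_{a\in\mathcal A}\pi_{s,a}\exp(a^\top\Lambda_sv)},\qquad\pi_{s,a}>0.
\end{equation}

\begin{proposition}\label{prop:priors}
Assume (A1), (A2b), (A3) and $t\ge1$. Let $F^s$ be given by \eqref{eq:ons}, and let $\cI_1$ be the set of all samples.
\begin{itemize}
\item[(a)] If $f_j^s(v)=\Lambda_sv$ for $1\le s\le t$, and $Lt\ge2$, then $\TV(\PP_{\cI_1},\QQ_{\cI_1})\to1$.
\item[(b)] Let $f^s$ be given by \eqref{eq:pm}, with fixed weights and fixed invertible $\Lambda_s$, where $\mathcal A$ lies in no affine hyperplane. If $g^s(\cdot,y)$ and $C^s(\cdot,y)$ are continuous, then $\PP_{\cI_1}\lhd\QQ_{\cI_1}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:priors}. In case (a), the laws are asymptotically singular even though Theorem~\ref{thm:main}(c) holds. They remain so after discarding any $o(n)$ samples, which shows that Theorem~\ref{thm:main}(a) must in general discard a positive fraction.

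\subsection{The Threshold $o(n)$ and the Role of (A1)}

Take the noiseless linear model with signals of norm $\sqrt n$, and let $L=1$, $t=0$ and $g^0(\theta,y)=y$. Choose $B,\hat B^0$ so that (A1) and (A2b) hold. Then $x^m=X^\top y-B\nu^1$ and $u^m=y$. Let $S$ be a set of features with $|S|/n\to a>0$, and let $\varphi=(z^m)^2\one_S$. We find that $\cN\varphi=(|S|/n)(u^m)^2$, that $\cN^2\varphi$ is deterministic, and that $\Pi$ annihilates all these arrays. Hence $\xi(\varphi)$ has limit $\N(0,2a+2a^2)$ under AMP and $\N(0,2a)$ under state evolution. Total variation convergence therefore fails for every $a>0$.

Now suppose that the first row of $B$ is zero, and add one iteration with the Lipschitz denoiser $f^1(v)=\hat B^0+v_1\mathsf e_1$, where $\mathsf e_1$ is the first basis vector. This violates (A1). We have $\Theta^1-\Theta^0=B^1_1X\mathsf e_1-y/n$, whose norm converges in law to $|\N(0,1)|$. In contrast, $\|V_\Theta^1-V_\Theta^0\|\to1$ in probability. The laws are asymptotically singular, and the same argument applies to any positive fraction of the samples.

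\section{Discussion}

We have compared the law of AMP with that of state evolution on all events. For row-wise denoisers, the two laws merge on $o(n)$ rows and are mutually contiguous on sets with share bounded away from one. On an entire side, and for smooth denoisers, contiguity is decided by $\Upsilon$.

Our results assume an i.i.d.\ Gaussian design, a fixed horizon and non-degenerate covariances, and they give no rate in total variation. Theorems~\ref{thm:all} and~\ref{thm:LR} are restricted to row-wise denoisers. Extending them to general non-separable denoisers, and finding the likelihood ratio on an entire side, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Conditional Laws}

For any value of $x$, whether or not it is an AMP trajectory, let
\[
G_{jk}=\tfrac1n(u^j)^\top u^k,\qquad M_{jk}=\tfrac1n(x^j)^\top u^k,\qquad G(S)=\frac1n\sum_{i\in S}u_iu_i^\top.
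\]
Fix $k$, and let $J=\{j<k:\cI(j)=\cI(k)\}$ and $J'=\{j:j\prec k\}$. Let $P$ be the projection in $\R^{\cI(k)}$ onto the span of $(u^j)_{j\in J'}$. Define
\begin{equation}\label{eq:coef}
\begin{gathered}
\alpha=G_{JJ}^+G_{Jk},\qquad\sigma^2=G_{kk}-G_{kJ}\alpha,\qquad\mu=\sum_{j\in J}\alpha_jx^j+\sum_{j\in J'}\gamma_ju^j,\\
\gamma=G_{J'J'}^+(M_{J'k}-M_{J'J}\alpha)+\hat b_{J'J}\alpha-\hat b_{J'k}.
\end{gathered}
\end{equation}
These are functions of $x^1,\dots,x^{k-1}$. We suppress their dependence on $k$. At step $k$, a set of rows always stands for its intersection with $\cI(k)$.

\begin{lemma}\label{lem:cond}
The iterates \eqref{eq:std} have the same law as the recursion
\begin{equation}\label{eq:rec}
x^k=\mu+\sigma(I-P)z^k,\qquad k=1,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
We use the Gaussian conditioning lemma \citep{Bolt,BM}. Suppose that $X$ is multiplied on the left or right by successive vectors, each a measurable function of the earlier products. Given the products, the compression of $X$ to the orthogonal complements of these vectors is distributed as the same compression of an independent copy of $X$. This follows by induction from the independence of orthogonal components of a Gaussian vector, and requires no continuity.

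Write $u^k=\sum_{j\in J}\alpha_ju^j+u^\perp$, so that $\|u^\perp\|^2=n\sigma^2$. Given the past, $(I-P)Au^\perp$ is then distributed as $\sigma(I-P)z^k$. For $j\in J'$, the vector $Au^j-x^j$ lies in the span of $(u^l)_{l\in J}$, so $(u^j)^\top Au^\perp=(x^j)^\top u^\perp$. Thus $PAu^\perp$ has coefficients $G_{J'J'}^+(M_{J'k}-M_{J'J}\alpha)$ on $(u^j)_{j\in J'}$. Substituting \eqref{eq:std} for $Au^j$, $j\in J$, gives \eqref{eq:rec}.
\end{proof}

Let $(\mathrm T_k)$ be the statement that $G_{jl}-\delta_{jl}$ and $\hat b_{jl}-b_{jl}$ for $j,l\le k$, and $M_{jl}-b_{jl}$ for $j<k$, $l\le k$, are all $O_P(n^{-1/2})$. These quantities depend only on $x^1,\dots,x^{k-1}$. Under $(\mathrm T_k)$, both $\alpha$ and $M_{J'J}-\hat b_{J'J}$ are $O_P(n^{-1/2})$. Expanding the inverses in \eqref{eq:coef} gives, up to $O_P(1/n)$,
\begin{equation}\label{eq:exp}
\alpha_j=G_{jk},\qquad\sigma^2=G_{kk},\qquad\gamma_j=M_{jk}-\hat b_{jk}-\sum_l(G_{jl}-\delta_{jl})b_{lk}.
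\end{equation}
In particular, $\alpha$, $\gamma$ and $\sigma^2-1$ are $O_P(n^{-1/2})$. Under (A2b), this says that, up to $o_P(1)$,
\begin{equation}\label{eq:expxi}
\sqrt n\,\alpha_j=\xi(u^ju^k),\qquad\sqrt n(\sigma^2-1)=\xi(u^ku^k),\qquad\sqrt n\,\gamma_j=\xi(d^{jk}).
\end{equation}

\subsection{A Change of Measure}

Let $w=\mu+\sigma(I-P)z$, where $z$ is standard Gaussian and $P$ is a projection of rank at most $m$. The relative entropy of $w_S$ with respect to $z_S$ is $\frac12\|\mu_S\|^2+\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $\sigma^2(I-P_{SS})$. At most $m$ of these differ from $\sigma^2$. If $\sigma^2\in[\frac12,2]$ and $\|P_{SS}\|_\op\le1-c$, then
\begin{equation}\label{eq:KL}
\mathrm{KL}(w_S\,\|\,z_S)\le C\mathsf K,\qquad \mathsf K:=\|\mu_S\|^2+|S|(\sigma^2-1)^2+\|P_{SS}\|_\op^2,
\end{equation}
with $C$ depending only on $c$ and $m$. We also use the standard inequality
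\begin{equation}\label{eq:ent}
\PP(A_n)\le\frac{\mathrm{KL}(\PP\,\|\,\QQ)+\log2}{\log(1/\QQ(A_n))}.
\end{equation}

Consider a process $x^0,x^1,\dots,x^k$ with law $\PP$, where $k\le m$ and $x^0$ is arbitrary. Suppose that each later vector, given the past, has the form of $w$, with $\mu,\sigma,P$ depending on the past. Define the \emph{hybrid law} $\tilde\PP$ by keeping the law of $x^0$ and modifying each transition. The rows in $S$ are drawn as fresh standard Gaussians. The other rows are drawn from their original conditional law given the past and the rows in $S$. Under $\tilde\PP$, the array $(x^1_S,\dots,x^k_S)$ is standard Gaussian.

\begin{lemma}\label{lem:com}
Suppose that under $\PP$, at every step, $\sigma\to1$ in probability and $\|P_{SS}\|_\op\le1-c$ with probability tending to one. If $\mathsf K=O_P(1)$ at every step, then $\PP\lhd\tilde\PP$. If $\mathsf K=o_P(1)$ at every step, then $\TV(\PP,\tilde\PP)\to0$.
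\end{lemma}

\begin{proof}
Let $D_j$ be the relative entropy of the original transition at step $j$ with respect to the hybrid one. It is a function of the past. It equals the relative entropy of the two marginals on $S$, so \eqref{eq:KL} applies. For $r>0$, let $\PP^r$ use the original transition when $D_j\le r$ and the hybrid one otherwise. Then $\TV(\PP,\PP^r)\le\PP(\max_jD_j>r)$, and the chain rule gives $\mathrm{KL}(\PP^r\|\tilde\PP)\le mr$.

If $\tilde\PP(A_n)\to0$, then \eqref{eq:ent} gives $\limsup\PP(A_n)\le\limsup\PP(\max_jD_j>r)$. Letting $r\to\infty$ proves the first claim. Pinsker's inequality gives $\TV(\PP,\tilde\PP)\le\PP(\max_jD_j>r)+\sqrt{mr/2}$. Letting $n\to\infty$ and then $r\to0$ proves the second.
\end{proof}

\subsection{Measurable Row-Wise Denoisers}

Assume (A2b). We state the next lemma in the generality needed in Appendix~\ref{app:LR}. Let $T\subseteq\cI$ be deterministic with $\bar G(T)\succeq cI$. Consider a process $x^0,x^1_T,\dots,x^m_T$ with natural filtration $(\cF_k)$. Call it \emph{regular at step $k$} if, given $\cF_{k-1}$, the vector $x_T^k$ is distributed as
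\[
\mu+\sigma(I-P)z_T^k,\qquad\mu=\sum_{j\in J}\alpha_jx_T^j+\sum_{j\in J'}\gamma_ju_T^j.
\]
Here $P$ projects onto the span of $(u_T^j)_{j\in J'}$, and $\alpha,\gamma,\sigma^2-1$ may be any $\cF_{k-1}$-measurable variables of order $O_P(n^{-1/2})$.

\begin{lemma}\label{lem:halves}
There is a deterministic partition $T=T_1\cup T_2$ with the following property. If the process is regular at steps $1,\dots,k$, then for $h=1,2$ the law of $(x^1,\dots,x^k)_{T_h}$ is contiguous to the standard Gaussian law. Consequently, for arrays $\varphi$ supported on $T$ that depend only on the first $k$ coordinates:
\begin{itemize}
\item[(i)] $\xi(\varphi)=O_P(1)$ if $\|\varphi\|=O(1)$, and $\xi(\varphi)=o_P(1)$ if $\|\varphi\|\to0$;
\item[(ii)] $\xi(\varphi)=o_P(\sqrt n)$ if $\sum_i\E|\varphi_i(z_i)|^{1+\kappa}\le Cn$ for a fixed $\kappa>0$;
\item[(iii)] $\sum_i|\varphi_i(x_i)|=o_P(1)$ if $\sum_i\E|\varphi_i(z_i)|\to0$.
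\end{itemize}
\end{lemma}

\begin{proof}
Assign the rows of $T$ to the two halves by fair coin flips. The mean of $\|\bar G(T_1)-\frac12\bar G(T)\|^2$ is at most $n^{-2}\sum_i\E\|u_i(z)\|^4=O(1/n)$. We can therefore fix a partition with $\bar G(T_h)=\frac12\bar G(T)+o(1)$.

For independent Gaussian rows, (i)--(iii) hold by Chebyshev's inequality, the weak law of large numbers, and Markov's inequality. Contiguity transfers them to $\varphi\one_{T_1}$ and $\varphi\one_{T_2}$, and hence to $\varphi$.

We prove contiguity by induction, the case $k=0$ being empty. Suppose it holds for $k-1$. By (i), at each step up to $k$ we have $\|\mu\|=O_P(1)$ and
\[
\|P_{T_hT_h}\|_\op=\big\|G(T)_{J'J'}^{-1/2}\,G(T_h)_{J'J'}\,G(T)_{J'J'}^{-1/2}\big\|_\op\le\tfrac12+o_P(1).
\]
Lemma~\ref{lem:com} with $S=T_h$ gives contiguity up to step $k$.
\end{proof}

\subsection{Completing the Proof}

Construct $x$ from $z$ by \eqref{eq:rec}. We prove by induction that $(\mathrm T_k)$ holds and $\|x^k-z^k\|=O_P(1)$. Assume both statements for all earlier steps.

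Under (A2a), each $u^j$ is a uniformly pseudo-Lipschitz function of $x$. Since $\E\|u^j(z)\|^2=n$, we have $\|u^j(0)\|=O(\sqrt n)$. The statistics in $(\mathrm T_k)$ are therefore real uniformly pseudo-Lipschitz functions of $x^1,\dots,x^{k-1}$. By the induction hypothesis, they differ by $O_P(n^{-1/2})$ from their values at $z$. Those values have mean zero by \eqref{eq:means}, and variance $O(1/n)$ by the Gaussian Poincar\'e inequality. This proves $(\mathrm T_k)$.

Under (A2b), \eqref{eq:exp} shows that the process is regular at steps $1,\dots,k-1$, with $T=\cI$ and trivial $x^0$. Then $(\mathrm T_k)$ follows from Lemma~\ref{lem:halves}(i).

In both cases, \eqref{eq:exp} gives $\|\mu\|=O_P(1)$. Hence
\[
x^k-z^k=\mu+(\sigma-1)(I-P)z^k-Pz^k
\]
has norm $O_P(1)$, because $P$ is independent of $z^k$ and has rank at most $m$. This closes the induction and proves (c).

The argument for $(\mathrm T_k)$ also gives $G(S)-\bar G(S)=o_P(1)$. Thus $\|P_{SS}\|_\op\le\varrho(S)+o_P(1)$ and $\mathsf K=O_P(1)$ at every step, and Lemma~\ref{lem:com} proves (a). Under the hypotheses of (b), $\|u_S\|=o_P(\sqrt n)$, and $\|x_S\|\le\|z_S\|+O_P(1)=o_P(\sqrt n)$. Hence $\|\mu_S\|=o_P(1)$ and $\mathsf K=o_P(1)$, and Lemma~\ref{lem:com} proves (b). \qed

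\section{Proof of Theorem~\ref{thm:all} and Proposition~\ref{prop:priors}}\label{app:all}

Only columns $k\le m_1$ are used in this appendix. Let $\PP$ and $\QQ$ be the laws of these columns of $x$ and $z$, and let $D$ be the number of pairs $j\prec k\le m_1$. For any value of $x$, define
\[
\Delta_{jk}=(M^\top+G\hat b)_{jk}-(M^\top+G\hat b)_{kj},\qquad\Delta=(\Delta_{jk})_{j\prec k}\in\R^D.
\]
On an AMP trajectory, $(M^\top+G\hat b)_{jk}=\frac1n(u^j)^\top Au^k$, so $\Delta=0$ almost surely under $\PP$.

\subsection{Proof of Theorem~\ref{thm:all}(b)}

Expanding $\Delta$ around \eqref{eq:means} and using Lemma~\ref{lem:halves}(i) gives $0=\sqrt n\Delta_{jk}=\xi(e^{jk})+o_P(1)$. Along the subsequence, choose unit vectors $(c_{jk})$ such that $e=\sum_{j\prec k}c_{jk}e^{jk}$ satisfies $\|e\one_{\cI_2}\|\to0$. By H\"older's inequality, $\|e\one_{\cI\setminus S}\|\to0$ as well. Lemma~\ref{lem:halves}(i) then shows that $\xi(e\one_S)=o_P(1)$ under $\PP_S$.

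For $j\prec k$, the array $e^{jk}-u^jz^k$ depends only on coordinates before $k$. So for $j'\prec k'$ with $k'\ge k$, we have $\ip{e^{jk}}{u^{j'}z^{k'}}=\delta_{jj'}\delta_{kk'}$. The matrix of these inner products is thus unit triangular with bounded entries, and has a bounded inverse. Bessel's inequality gives $\|e\|\ge c$. By Lyapunov's theorem, under $\QQ_S$ the statistic $\xi(e\one_S)$ is asymptotically normal with variance bounded away from zero. For $\tau_n\to0$ slowly enough, the event $|\xi(e\one_S)|\le\tau_n$ has probability tending to one under $\PP_S$ and to zero under $\QQ_S$. \qed

\subsection{Proof of Theorem~\ref{thm:all}(a)}

It suffices to show that every subsequence has a further subsequence along which contiguity holds. Fix $r>0$, and let $\cE$ be the event that $|\xi(\varphi)|<r$ for all $\varphi\in\cO$ with indices at most $m_1$. Constants may depend on $r$, and $n$ is large.

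\paragraph{Step 1: Smoothing the Constraints}
For $\tau>0$, let $\PP^\tau$ be the law of the recursion
\[
x^k=\mu+\sigma(I-P)z^k+\tau Pz^k,
\]
with $\mu,\sigma,P$ the same functions of the past as in \eqref{eq:rec}. We claim that, with $C$ independent of $\tau$,
\begin{equation}\label{eq:dens}
\frac{d\PP^\tau}{d\QQ}\le C\tau^{-D}\exp\Big(-\frac{n\|\Delta\|^2}{8\tau^2}\Big)\qquad\text{on }\cE.
\end{equation}

On $\cE$, the quantities $\alpha$, $\gamma$, $\sigma^2-1$ and $G-I$ are $O(n^{-1/2})$. Let $N=|\cI(k)|$ and $v=x^k-\mu$. The density of the $k$th transition with respect to the standard Gaussian law is
\[
\Big[\sigma^{-(N-|J'|)}\exp\Big(\frac{\|x^k\|^2}2-\frac{\|v\|^2-\|Pv\|^2}{2\sigma^2}\Big)\Big]\ \tau^{-|J'|}\exp\Big(-\frac{\|Pv\|^2}{2\tau^2}\Big).
\]
On $\cE$, we have $\|x^k\|^2=N+O(\sqrt n)$, while $\|\mu\|$, $\mu^\top x^k$ and $\|Pv\|$ are $O(1)$. The logarithm of the bracket is therefore $-\frac N2(\log\sigma^2+\sigma^{-2}-1)+O(1)=O(1)$.

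For $j\in J'$, substituting \eqref{eq:coef} gives
\begin{align*}
\tfrac1n(u^j)^\top v&=\big[M_{kj}-M_{jk}+(G\hat b)_{jk}\big]-\sum_{l\in J}\alpha_l\big[M_{lj}-M_{jl}+(G\hat b)_{jl}\big]\\
&=\Delta_{jk}-\sum_{l\in J}\alpha_l\Delta_{jl}.
\end{align*}
The second equality uses $(G\hat b)_{kj}=\sum_{l\in J}\alpha_l(G\hat b)_{lj}$. This holds because $G_{kJ}=\alpha^\top G_{JJ}$ and the $j$th column of $\hat b$ is supported on $J$. Since $\alpha$ and $G-I$ are small, the sum of $\|Pv\|^2$ over all steps is at least $n\|\Delta\|^2/4$. Multiplying the transition densities proves \eqref{eq:dens}.

\paragraph{Step 2: Anti-Concentration on the Other Side}
Each entry of $M$, $G$ and $\hat b$ is an average over a single side. In each nonzero product $G_{jl}\hat b_{lk}$, the two factors come from opposite sides. Let $h_i$ be the vector of functions $(u_i^k,\omega_i^{jk})_{j,k}$, and let $\vartheta$ list the entries of $G$ and $\hat b$ that are averages over $\cI_1$. Then
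\[
\Delta=\Delta_0+\frac1n\sum_{i\in\cI_2}\Phi_{h_i,\vartheta}(x_i),
\]
where $\Delta_0$ and $\vartheta$ depend only on $x_{\cI_1}$, and $\Phi_{h,\vartheta}(w)\in\R^D$ is a fixed polynomial in $(w,h(w),\vartheta)$. Here $w$ comprises the coordinates $k$ with $\cI(k)=\cI_2$. At the state evolution mean $\bar\vartheta$, we have $\Phi_{h_i,\bar\vartheta}=(e_i^{jk})_{j\prec k}$.

Equip the space of $C^1$ maps with locally uniform convergence of functions and first derivatives. The empirical law of $(h_i)_{i\in\cI_2}$ is tight in this space. This follows from smoothness and the Arzel\`a--Ascoli theorem, since by (A1) all but an arbitrarily small fraction of the rows of $[B,\hat B^0]$ are bounded. Pass to a subsequence along which this law converges to some $\mathcal L$, and $\bar\vartheta\to\vartheta_\infty$.

Fix $\mathsf c\in\R^D\setminus\{0\}$. Let $i$ be uniform on $\cI_2$, and let $w,w'$ be independent standard Gaussian vectors. The variables $\mathsf c^\top(\Phi_{h_i,\bar\vartheta}(w)-\Phi_{h_i,\bar\vartheta}(w'))$ converge in law, and their squares are uniformly integrable by (A2b). Their second moments are bounded below by the assumption on $\Upsilon$. Hence $\mathsf c^\top\Phi_{h,\vartheta_\infty}$ is nonconstant for some $h$ in the support of $\mathcal L$. Since $\mathsf c$ is arbitrary, the partial derivatives $\partial_l\Phi_{h,\vartheta_\infty}(w)$, with $h$ in this support, span $\R^D$.

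Choose triples $(h^{(a)},w^{(a)},l_a)$, $a=1,\dots,D$, whose derivatives form the columns of an invertible matrix $\mathsf J$, with least singular value $s_0>0$. By continuity, there are open neighborhoods $O_a$ of $h^{(a)}$, bounded open cubes $K_a\ni w^{(a)}$, and a neighborhood $O$ of $\vartheta_\infty$ on which this matrix stays within $s_0/2$ of $\mathsf J$ in operator norm. By the portmanteau theorem, we can choose disjoint sets $I_a\subseteq\cI_2$, each of at least $cn$ rows, with $h_i\in O_a$ for $i\in I_a$. Let $\cH$ be the open event that, for each $a$, at least $c'n$ rows $i\in I_a$ satisfy $x_i\in K_a$. For small enough $c'>0$, Lemma~\ref{lem:halves}(ii) gives $\PP(\cH)\to1$.

Now work under $\QQ$. Condition on $x_{\cI_1}$, with $\vartheta\in O$, and on the sets $\{i\in I_a:x_i\in K_a\}$, with $\cH$ holding. Form $\lfloor c'n\rfloor$ disjoint $D$-tuples of rows, taking one row from each set. Condition further on everything except coordinate $l_a$ of the $a$th row of each tuple. The remaining coordinates are independent standard Gaussians restricted to fixed intervals.

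The sum of $\Phi_{h_i,\vartheta}(x_i)$ over one tuple is a $C^1$ function on a convex box, with Jacobian within $s_0/2$ of $\mathsf J$. It is therefore injective, with Jacobian determinant at least $(s_0/2)^D$ in absolute value. So these sums are independent and have uniformly bounded densities. Theorem 1 of \citet{BC} states that independent random vectors $Y_i\in\R^D$ satisfy
\[
\mathsf M\Big(\sum_iY_i\Big)^{-2/D}\ge\frac1e\sum_i\mathsf M(Y_i)^{-2/D},
\]
where $\mathsf M$ is the essential supremum of the density. It follows that the conditional density of $\sqrt n\Delta$ is bounded by a constant. Integrating \eqref{eq:dens}, we obtain, for all Borel sets $A_n$ and all $\tau>0$,
\begin{equation}\label{eq:dom}
\PP^\tau(x_{\cI_1}\in A_n,\ \cE,\ \cH)\le C\,\QQ_{\cI_1}(A_n).
\end{equation}

\paragraph{Step 3: Removing the Smoothing}
Fix $n$, and drive all the recursions by the same $z$. We have $P=0$ for $k\le L^*$, so the first $L^*$ columns, and hence $y$, do not depend on $\tau$. Suppose that the unsmoothed trajectory lies in $\cE$. Its Gram matrices are then invertible. By the continuity assumption, the smoothed trajectory and its statistics converge to the unsmoothed ones as $\tau\to0$.

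Fatou's lemma therefore gives \eqref{eq:dom} for $\PP$ when $A_n$ is open. Outer regularity of $\QQ_{\cI_1}$ extends it to Borel sets. Hence
\[
\PP_{\cI_1}(A_n)\le C\,\QQ_{\cI_1}(A_n)+\PP(\cE^c)+o(1).
\]
By Lemma~\ref{lem:halves}(i), $\limsup_n\PP(\cE^c)\to0$ as $r\to\infty$. This proves contiguity. \qed

\subsection{Proof of Proposition~\ref{prop:priors}}\label{app:priors}

Delete the block corresponding to $B^{t+1}$ from $W$, $\Omega$, $\Gamma_B$, $\mathsf C$ and $\mathsf F$. Write $\mathsf F=\frac1n\sum_i\mathsf F_i$, and let $\bar{\mathsf C}$ be the state evolution mean of $\mathsf C$. Arrange the $e^{jk}$ in a matrix, with $j$ on the feature side and $k$ on the sample side. By \eqref{eq:de}, its value at feature $i$ is $-\Gamma_B^{-\top}\Phi_i\Gamma_\Theta^{-1}$, where
\[
\Phi_i=(W_i+\bar{\mathsf C}^\top\bar U_i)\bar U_i^\top-\Omega\mathsf F_i.
\]
By (A1), $\lambda_{\min}(\Upsilon)$ is within constant factors of
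\begin{equation}\label{eq:crit}
\min_{\|\mathsf c\|=1}\ \frac1n\sum_{i=1}^p\mathrm{Var}\big(\mathrm{tr}(\mathsf c^\top\Phi_i)\big).
\end{equation}

(a) By (A1), each $\Lambda_s$ is invertible. Hence $W_i+\bar{\mathsf C}^\top\bar U_i=\mathsf D\bar U_i$ for a deterministic matrix $\mathsf D$ that does not depend on $i$. The last $Lt$ columns of $\mathsf D$ form a block triangular matrix with diagonal blocks $\Lambda_s^{-1}$, so $\mathsf D$ has full row rank. Since $Lt\ge2$, there is a nonzero antisymmetric $Lt\times Lt$ matrix $\mathsf A$. Then $\mathsf c=\mathsf A\mathsf D\ne0$, and $(\mathsf D\bar U_i)^\top\mathsf c\,\bar U_i=0$. As $\mathsf F_i$ is deterministic, \eqref{eq:crit} vanishes. Theorem~\ref{thm:all}(b) applies.

(b) The functions \eqref{eq:pm} and all their derivatives are bounded, so the feature side is smooth. By Theorem~\ref{thm:all}(a), it remains to bound \eqref{eq:crit} from below. Suppose that it tends to zero along a subsequence. Pass to a further subsequence along which the minimizers, the state evolution parameters, and the empirical law of $v_i=(B_i,\hat B_i^0)$ converge. Let $\mathsf c\ne0$ be the limiting minimizer. By (A1) and (A2b), the limiting law of $v_i$ has a nonsingular second moment matrix.

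Write $\Phi(v,w)$ for $\Phi_i$ as a function of $(v_i,W_i)$, at the limiting parameters. By weak convergence and continuity, $w\mapsto\mathrm{tr}(\mathsf c^\top\Phi(v,w))$ is constant for almost every $v$. Fix vertices $a_1,\dots,a_t$ of the convex hull of $\mathcal A$. For $w=(w_1,\dots,w_t)$ in a nonempty open cone, each $a_s$ is the unique maximizer of $a^\top\Lambda_sw_s$ over $\mathcal A$. For such $w$,
\[
\Phi(v,rw)/r\to w\,\mathsf u^\top\quad\text{as }r\to\infty,\qquad\mathsf u=(v,a_1,\dots,a_t).
\]
Thus $w^\top\mathsf c\,\mathsf u=0$ on an open set, and $\mathsf c\,\mathsf u=0$. Differences of vertices span $\R^L$, and the values of $v$ span $\R^{L^*+L}$. So the vectors $\mathsf u$ span the whole space and $\mathsf c=0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:LR}}\label{app:LR}

We use two lemmas of Le Cam \citep[Lemma 6.4 and Theorem 6.6]{vdV}. Suppose that $(Y_n,d\PP/d\QQ)\Rightarrow(Y,\ell)$ under $\QQ$. The first lemma gives $\QQ\lhd\PP$ if $\ell>0$ almost surely. The third states that, if $\PP\lhd\QQ$, then under $\PP$ the variable $Y_n$ converges to the law $\E[\ell\,\one\{Y\in\cdot\}]$.

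We also need a Gaussian density expansion. Let $\lambda=\sigma^2-1$ and $K=I-E_S^\top E_S$, with $|S|=O(n)$. By the Woodbury identity, the log-density of $\N(\mu_S,\sigma^2(I-E_SE_S^\top))$ with respect to $\N(0,I)$, at the point $v$, is
\begin{equation}\label{eq:llr}
\begin{aligned}
&\tfrac12\lambda(\|v\|^2-|S|)-\tfrac14|S|\lambda^2+\mu_S^\top v-\tfrac12\|\mu_S\|^2\\
&\qquad-\tfrac12\log\det K-\tfrac12\big\|K^{-1/2}E_S^\top(v-\mu_S)\big\|^2+O(n^{-1/2}).
\end{aligned}
\end{equation}
This holds whenever $\sqrt n\lambda$, $(\|v\|^2-|S|)/\sqrt n$, $\|\mu_S\|$, $\mu_S^\top v$, $E_S^\top v$ and $K^{-1}$ are bounded.

\subsection{One Step}

\begin{lemma}\label{lem:step}
Let $z\in\R^N$ be standard Gaussian, with $N=O(n)$. Let $w=\mu+\sigma(I-EE^\top)z$, where $\mu,\sigma,E$ are deterministic and $E$ has a fixed number of orthonormal columns. Let $\psi_i$ be Borel functions with $\E\psi_i(z_i)=0$. Suppose that $\|\mu\|$, $\sqrt n(\sigma^2-1)$ and $\sum_i\E\psi_i(z_i)^2$ are bounded, and that for a fixed $\kappa>0$,
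\[
\max_i|\mu_i|+\max_i\|E_i\|+\sum_i\E|\psi_i(z_i)|^{2+\kappa}\to0.
\]
Put $a_i=\E[z_i\psi_i(z_i)]$. Then $\E\exp(\ii\sum_i\psi_i(w_i))-\exp(\ii\mathsf m-\mathsf v/2)\to0$, where
\[
\mathsf m=a^\top\mu+\frac{\sigma^2-1}2\sum_i\E[z_i^2\psi_i(z_i)],\qquad\mathsf v=\sum_i\E\psi_i(z_i)^2-\|E^\top a\|^2.
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,\frac12)$. By selecting indices independently with probability $\tau$ and applying Chebyshev's inequality, we find deterministic sets $T$ with $E_T^\top E_T\to\tau I$ and $\sum_{i\in T}\E\psi_i(z_i)^2\le C\tau+o(1)$. Let $S$ be the complement of $T$.

By \eqref{eq:KL}, $\limsup_n\mathrm{KL}(w_T\|z_T)$ is bounded uniformly in $\tau$. Chebyshev's inequality and \eqref{eq:ent} then give, for small $\tau$,
\begin{equation}\label{eq:small}
\limsup_n\PP\Big(\Big|\sum_{i\in T}\psi_i(w_i)\Big|>\tau^{1/4}\Big)\le\frac C{\log(1/\tau)}.
\end{equation}

For fixed $\tau$, the law of $w_S$ is contiguous to that of $z_S$, again by \eqref{eq:KL} and \eqref{eq:ent}. Consider two groups of statistics:
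\[
Y_1(v)=(a_S^\top v,\ \mu_S^\top v,\ E_S^\top v),\qquad
Y_2(v)=\Big(\sum_{i\in S}(\psi_i(v_i)-a_iv_i),\ \frac{\sigma^2-1}2(\|v\|^2-|S|)\Big).
\]
Work along subsequences on which all the bounded deterministic quantities converge. At $v=z_S$, the groups are uncorrelated, and Lyapunov's theorem shows that they converge jointly to independent Gaussian vectors. By \eqref{eq:llr}, the limiting likelihood ratio is a function of $Y_1$ times $\exp(Y_{2,2}-\frac12\mathrm{Var}\,Y_{2,2})$.

By Le Cam's third lemma, the groups remain asymptotically independent at $v=w_S$. Moreover, $Y_{2,1}$ keeps its limiting variance, and its mean is shifted by $\Cov(Y_{2,1},Y_{2,2})$. The variable $a_S^\top w_S$ is exactly Gaussian, with mean $a_S^\top\mu_S$ and variance $\sigma^2(\|a_S\|^2-\|E_S^\top a_S\|^2)$. Adding the two proves the claim for $\sum_{i\in S}\psi_i(w_i)$, with all sums in $\mathsf m$ and $\mathsf v$ restricted to $S$.

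By Cauchy--Schwarz, this restriction changes $\mathsf m$ and $\mathsf v$ by $O(\sqrt\tau)+o(1)$. Combine this with \eqref{eq:small} and let $\tau\to0$.
\end{proof}

For an array $\varphi$, define the Gaussian martingale differences
\[
\varphi_i^{(k)}=\E[\varphi_i\mid z_i^1,\dots,z_i^k]-\E[\varphi_i\mid z_i^1,\dots,z_i^{k-1}].
\]
Their values on Gaussian null sets are immaterial: by contiguity on the two halves in Lemma~\ref{lem:halves}, with probability tending to one no row of a regular process falls in such a set. In particular, $\xi(\varphi)=\sum_k\xi(\varphi^{(k)})$ with probability tending to one.

\begin{lemma}\label{lem:clt}
Consider a process on $T$ that is regular at every step, and an admissible array $\varphi$ supported on $T$. At step $k$, put
\begin{align*}
\mathsf m_k(\varphi)&=\sqrt n\Big[\sum_{j\in J}\alpha_j\ip\varphi{z^jz^k}+\frac{\sigma^2-1}2\ip\varphi{z^kz^k}+\sum_{j\in J'}\gamma_j\ip\varphi{u^jz^k}\Big],\\
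\mathsf v_k(\varphi)&=\|\varphi^{(k)}\|^2-\Big\|\bar G(T)_{J'J'}^{-1/2}\big(\ip\varphi{u^jz^k}\big)_{j\in J'}\Big\|^2,
\end{align*}
and $Y_k(\varphi)=\xi(\varphi^{(k)})-\mathsf m_k(\varphi)$. Then $\E[e^{\ii Y_k(\varphi)}\mid\cF_{k-1}]-e^{-\mathsf v_k(\varphi)/2}\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on $\cF_{k-1}$, and take
\[
\psi_i(w)=n^{-1/2}\varphi_i^{(k)}(x_i^1,\dots,x_i^{k-1},w),\qquad E=n^{-1/2}(u_T^j)_{j\in J'}\,G(T)_{J'J'}^{-1/2}.
\]
By Lemma~\ref{lem:halves}(iii), the conditional Lyapunov sum $\sum_i\E|\psi_i|^{2+\kappa}$ tends to zero in probability. Applying the same statement to $n^{-2}((z^j)^4+(u^j)^4)\one_T$, $j<k$, shows that $\max_i|\mu_i|$ and $\max_i\|E_i\|$ do too. The quantities required to be bounded in Lemma~\ref{lem:step} are tight.

Since Lemma~\ref{lem:step} holds for every deterministic sequence, it holds uniformly over inputs that obey given bounds and a given vanishing sequence. It therefore applies in probability to our random inputs.

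It remains to identify $\mathsf m$ and $\mathsf v$. Let $\E_k$ denote Gaussian integration over the $k$th coordinate. The sums that appear in them are the empirical averages of
\[
\E_k[(\varphi^{(k)})^2],\qquad\E_k[z^kz^k\varphi^{(k)}],\qquad z^j\,\E_k[z^k\varphi^{(k)}],\qquad u^j\,\E_k[z^k\varphi^{(k)}].
\]
By H\"older's inequality, these arrays satisfy the condition of Lemma~\ref{lem:halves}(ii). Their averages are thus within $o_P(1)$ of $\|\varphi^{(k)}\|^2$, $\ip\varphi{z^kz^k}$, $\ip\varphi{z^jz^k}$ and $\ip\varphi{u^jz^k}$ respectively. Together with $G(T)-\bar G(T)=o_P(1)$, this proves the lemma.
\end{proof}

\subsection{Proof of Part (a)}

Apply Lemma~\ref{lem:clt} to AMP, with $T=\cI$. By \eqref{eq:expxi}, $\sum_k\mathsf m_k(\varphi)=\xi(\cN\varphi)+o_P(1)$. Since $\bar G(\cI)=I$, we also have $\sum_k\mathsf v_k(\varphi)=\|(I-\Pi)\varphi\|^2$. Thus $\sum_kY_k(\varphi)=\xi((I-\cN)\varphi)+o_P(1)$, and successive conditioning gives
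\[
\E e^{\ii\xi((I-\cN)\varphi)}-e^{-\|(I-\Pi)\varphi\|^2/2}\to0.
\]
Now replace $\varphi$ by the admissible array $(I-\cN)^{-1}\varphi$. \qed

\subsection{Proof of Part (b)}

Let $T=\cI\setminus S$, so that $\bar G(T)=I-\bar G(S)\succeq cI$ for large $n$. Put $\zeta'=(\xi(\varphi\one_T))_{\varphi\in\cO}$. Let $\PP$ be the law of $x$, and $\tilde\PP$ its hybrid law for $S$. Appendix~\ref{app:main} shows that $\PP\lhd\tilde\PP$. We may pass to subsequences along which all the bounded deterministic coefficients below converge, since the conclusion does not depend on their limits.

\paragraph{Step 1: The Hidden Rows under $\tilde\PP$}
In \eqref{eq:rec}, the vector $x^k-\mu$ is distributed as $\sigma z^k$ conditioned to be orthogonal to the columns of $\mathsf U=(u^j)_{j\in J'}$. Given also $x_S^k$, the vector $x_T^k-\mu_T$ is $\sigma z_T^k$ conditioned on
\[
\mathsf U_T^\top(x_T^k-\mu_T)=-\mathsf U_S^\top(x_S^k-\mu_S).
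\]
We can therefore generate $\tilde\PP$ by first drawing the whole standard Gaussian array $x^0:=x_S$, and then generating $x_T$ step by step. Each step has the form in the definition of regularity, with $\alpha,\sigma$ from \eqref{eq:coef} and with $\gamma$ replaced by
\[
\tilde\gamma=\gamma-(\mathsf U_T^\top\mathsf U_T)^+\,\mathsf U_S^\top(x_S^k-\mu_S).
\]

We claim that this process is regular at every step. Suppose it is regular before step $k$. The vector $\zeta$ is tight because $x_S$ is standard Gaussian. By Lemma~\ref{lem:halves}(i), so are the entries of $\zeta'$ that depend only on the first $k-1$ coordinates. Hence $(\mathrm T_k)$ and \eqref{eq:expxi} hold. The entries of $n^{-1/2}\mathsf U_S^\top x_S^k$ are entries of $\zeta$. The vector $n^{-1/2}\mathsf U_S^\top\mu_S$ is linear in $\sqrt n(\alpha,\gamma)$, with coefficients within $o_P(1)$ of their means. This proves regularity at step $k$. It also shows that, up to $o_P(1)$, the vector $\sqrt n(\alpha,\tilde\gamma,\sigma^2-1)$ is a deterministic linear function of $\zeta$ and those entries of $\zeta'$.

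Let $Y=(Y_k(\varphi\one_T))_{k\le m,\varphi\in\cO}$, formed with the coefficients $\alpha,\tilde\gamma,\sigma$. If $\varphi\in\cO$ depends only on the first $k$ coordinates, then
\[
\xi(\varphi\one_T)=\sum_{l\le k}\big[Y_l(\varphi\one_T)+\mathsf m_l(\varphi\one_T)\big]
\]
with probability tending to one. By induction on $k$, the vector $\zeta'$ is a deterministic linear function of $(\zeta,Y)$ up to $o_P(1)$. By Lemma~\ref{lem:clt}, linearity of $Y_k$, and successive conditioning, the conditional characteristic function of $Y$ given $x_S$ converges in probability to that of a centered Gaussian vector $Y_\infty$ with a deterministic covariance.

\paragraph{Step 2: The Likelihood Ratio}
Let $\ell$ be the product over $k$ of the densities of $\N(\mu_S,\sigma^2(I-P_{SS}))$ with respect to $\N(0,I)$, evaluated at $x_S^k$. Set $\ell=0$ if one of these covariances is singular. Then $\ell\,d\tilde\PP$ is the restriction of $\PP$ to an event of probability $1-o(1)$. Since $\tilde\PP(\ell>r)\le1/r$ and $\PP\lhd\tilde\PP$,
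\begin{equation}\label{eq:ui}
\lim_{r\to\infty}\limsup_n\tilde\E[\ell\,\one\{\ell>r\}]=0.
\end{equation}

Apply \eqref{eq:llr} at each step, with $E=\mathsf U(\mathsf U^\top\mathsf U)^{-1/2}$. We have $K=\bar G(T)_{J'J'}+o_P(1)$. Up to $o_P(1)$, every term is a polynomial of degree at most two in $\zeta$ and $\sqrt n(\alpha,\gamma,\sigma^2-1)$. By Step 1, there is a fixed polynomial $\Phi$ such that $\ell=e^{\Phi(\zeta,Y)}+o_P(1)$ under $\tilde\PP$.

For every bounded continuous $h$, we have
\[
\tilde\E[h(\zeta,Y)\mid x_S]-\bar h(\zeta)\to0\quad\text{in probability},\qquad\bar h(v)=\E h(v,Y_\infty).
\]
For trigonometric polynomials this is Step 1. The general case follows by tightness and uniform approximation on compact sets. Put $\ell_r(v)=\E\min\{e^{\Phi(v,Y_\infty)},r\}$, which is bounded and continuous. Together with \eqref{eq:ui}, we obtain
\begin{equation}\label{eq:L1}
\lim_{r\to\infty}\limsup_n\ \sup_{A_n}\big|\PP_S(A_n)-\E_{\QQ_S}[\ell_r(\zeta)\one_{A_n}]\big|=0.
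\end{equation}

\paragraph{Step 3: Identifying the Limit}
As $r\to\infty$, the function $\ell_r$ increases to a strictly positive function $\ell_\infty$. Under $\QQ_S$, Lyapunov's theorem gives $\zeta\Rightarrow\N_0$. By \eqref{eq:L1}, under $\PP_S$ the law of $\zeta$ converges to $\ell_\infty\,d\N_0$. By part (a), it also converges to $\N_1$. Hence $\ell_\infty=d\N_1/d\N_0$, and the two Gaussian laws are equivalent.

Since $\ell_r\to\ell_\infty$ in $L^1(\N_0)$, \eqref{eq:L1} gives the asserted joint convergence. It also gives
\[
\TV(\PP_S,\QQ_S)\to\frac12\int|\ell_\infty-1|\,d\N_0=\TV(\N_1,\N_0)<1.
\]
Finally, $\QQ_S\lhd\PP_S$ follows from Le Cam's first lemma, because $\ell_\infty>0$. \qed

\end{document}
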